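# How large a margin can a kernel give in geometric support vector regression?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bi and Bennett reduce regression to separating two copies of the data, shifted up and down by ε. Their kernel is linear in the response, so its margin has order at most ε. We determine how far any other bounded kernel on the joint input–response space can enlarge this margin. The inputs lie in a cube of fixed dimension, and the kernel may depend on the inputs but not on the responses. The responses lie within θ < ε of an unknown function of bounded norm for a linear, inhomogeneous polynomial or Gaussian regression kernel. For θ ≤ ε/2 and every set of inputs, the best guaranteed hard margin has order $\varepsilon/\sqrt H$, where $H$ is the two-dimensional Hausdorff content of the inputs at resolution ε. We also prove matching upper and lower bounds for reduced convex hulls when θ ≤ ε/2, and for hard margins at every θ < ε. The constants in these bounds depend only on the dimension and the regression kernel. On a compact input domain, the kernel of Bi and Bennett is within a constant factor of the best hard margin for all ε if and only if the domain has positive two-dimensional Hausdorff measure.

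*Keywords:* Support vector regression; Kernel methods; Margin; Reduced convex hulls; Hausdorff content

## 1. Introduction

Much of the theory of support vector machines rests on one geometric quantity, the distance between two convex sets in feature space [4,6]. Bi and Bennett [5] carried this picture over to support vector regression (SVR). Each example $(\mathbf x_i,y_i)$ produces a positive point $(\mathbf x_i,y_i+\varepsilon)$ and a negative point $(\mathbf x_i,y_i-\varepsilon)$. Their H-SVR model separates the convex hulls of the two classes, and their RH-SVR model separates the reduced convex hulls. Starting from a regression kernel $\hat k$, they give the augmented space the kernel

$$
k\big((\mathbf x,y),(\tilde{\mathbf x},\tilde y)\big)=\hat k(\mathbf x,\tilde{\mathbf x})+y\tilde y. \tag{1}
$$

The margin is half the distance between the hulls. Its inverse square is the capacity term in their generalization bound [5, Proposition 9], and it also governs iteration bounds for nearest-point algorithms [8].

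The paper [5] ends by asking whether other classification methods can be applied to the shifted data. The closest candidate is the same classifier with another kernel, since nothing in the classification problem forces the form (1). We ask how much margin can be gained in this way.

One way to gain is to cover the inputs by cubes of sides $r_1,r_2,\ldots\geqslant\varepsilon$, treat the cubes separately, and magnify the $i$th by $1/r_i$. The gap between the classes grows to $\varepsilon/r_i$, but the cubes must share the norm of the classifier. The best division of the norm gives a margin of order $\varepsilon/\sqrt{\sum r_i^2}$. This helps on a curve and does not help on a square. Our main theorem shows that multiscale versions of this device account for everything a kernel can achieve.

We assume throughout that $\hat k$ is regular in the sense of Definition 1, and that the responses lie within θ < ε of a function of bounded norm. The augmented kernel is bounded by one and is chosen before the responses are seen. Up to constants depending on the input dimension and on $\hat k$, we obtain the following.

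- For every list of inputs, every reduction parameter $D=1/M$ with $M$ an integer, and θ ≤ ε/2, we determine the best margin that a kernel can guarantee for RH-SVR. For ordinary hulls it is the value given by the best cover above. Reducing the hulls allows the cover to miss about $M$ inputs.
- For every input domain and every θ < ε, we determine the best guaranteed margin for H-SVR. When θ is close to ε, many scales contribute and the answer is a minimax sum over them.
- On a compact domain, (1) gives a hard margin of optimal order exactly when the domain has positive two-dimensional Hausdorff measure. Otherwise a single kernel beats it by an unbounded factor as ε → 0.

Limits on the margin of arbitrary embeddings were studied by Ben-David et al. [3], and Linial and Shraibman [11] identified the best margin of a sign matrix with its discrepancy, up to constants. For $N$ thresholds on a line the answer has order $1/\log N$ [7,15]. The closest earlier results concern halfplanes. Hatami et al. [9] found points and halfplanes whose margin is polynomially small in every embedding. Ahmed et al. [1] proved the bound $O(N^{-1/6}\log^{3/2}N)$ for a particular grid of $N$ points, and the bound $\Omega(N^{-1/4}/\log N)$ for any $N$ points and $N$ halfplanes. These results treat specific configurations, or the worst one of a given size. We know of no earlier formula that is tight for each input set, or that covers reduced hulls.

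Our tools have classical sources. Fourier analysis is used in [1,9] and in the theory of irregularities of distribution [2]. Averaging over slopes against a Frostman measure follows Kaufman's treatment of projections [10,12]. Sums of Gaussian kernels on cells appear in localized SVMs [13], and the form of our minimax sum is modelled on majorizing measures [16].

Section 2 states the problem. Section 3 builds a family of kernels, and Section 4 shows that every kernel is dominated by a member of the family. Sections 5 and 6 deduce the margins of RH-SVR and H-SVR. Section 7 turns the new classifiers into regression estimates, and Section 8 lists limitations and open questions.

## 2. What margin can a kernel guarantee?

Inputs lie in $[0,1)^n$. Let $\phi$ be a feature map of the regression kernel $\hat k$.

**Definition 1** (Regular regression kernel). The kernel $\hat k$ is *regular* if $\|\phi(\mathbf x)\|\leqslant1$ and there are a number $L\geqslant1$ and an orthogonal projection $P$ of finite rank $m$ such that, for all inputs,

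$$
L^{-1}\|\mathbf x-\tilde{\mathbf x}\|\leqslant\|P\phi(\mathbf x)-P\phi(\tilde{\mathbf x})\|\leqslant\|\phi(\mathbf x)-\phi(\tilde{\mathbf x})\|\leqslant L\|\mathbf x-\tilde{\mathbf x}\|. \tag{2}
$$

After scaling, the linear and inhomogeneous polynomial kernels are regular, with $P$ selecting the linear coordinates. The Gaussian kernel has the Lipschitz feature map $e^{-\|\mathbf x\|^2/2\sigma^2}(1,\mathbf x/\sigma,\ldots)$. Its first coordinate is bounded below on the cube, so $\mathbf x$ is a Lipschitz function of the first $n+1$ coordinates. Hence it is regular too.

We fix a regular $\hat k$. The letters $c,C$ denote positive constants depending only on $n,m,L$, which may change from line to line. The symbol $\asymp$ denotes equality up to such constants. The regression functions are

$$
\mathscr F=\{f(\mathbf x)=\langle\mathbf w,\phi(\mathbf x)\rangle+b \;:\; \|\mathbf w\|\leqslant1,\ |b|\leqslant1\}.
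$$

A common bound other than one is handled by rescaling the response. Let $0\leqslant\theta<\varepsilon\leqslant1$. Data $(\mathbf x_i,y_i)$, $i=1,\ldots,\ell$, are *θ-close* if some $f\in\mathscr F$ satisfies $|y_i-f(\mathbf x_i)|\leqslant\theta$ for all $i$. The shifted points $\mathbf z_i^\pm=(\mathbf x_i,y_i\pm\varepsilon)$ then lie in $\mathscr Z=[0,1)^n\times[-4,4]$.

A kernel $k$ on $\mathscr Z$ is *admissible* if it has a Borel feature map $\Phi$ into the unit ball of a separable Hilbert space. No smoothness or invariance is assumed. For an integer $1\leqslant M\leqslant\ell$, the reduced hull of vectors $\mathbf p_1,\ldots,\mathbf p_\ell$ is

$$
\Big\{\sum u_i\mathbf p_i \;:\; \sum u_i=1,\ 0\leqslant u_i\leqslant1/M\Big\}.
$$

In the notation of [5], $M=\ell\nu$. The minimum of a linear function over this set is the mean of its $M$ smallest values at the $\mathbf p_i$. Let $\mathscr U$ and $\mathscr V$ be the reduced hulls of the $\Phi(\mathbf z_i^+)$ and of the $\Phi(\mathbf z_i^-)$. The *margin* is $\frac12\operatorname{dist}(\mathscr U,\mathscr V)$.

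**Definition 2** (Best guaranteed margins). For fixed inputs $\mathbf x_1,\ldots,\mathbf x_\ell$, let $\gamma_M(\varepsilon,\theta)$ be the supremum over admissible kernels of the infimum of the margin over all θ-close responses. For a nonempty domain $\mathscr X\subseteq[0,1)^n$, define $\gamma_{\mathscr X}(\varepsilon,\theta)$ in the same way, with $M=1$ and with the infimum taken over all finite θ-close data sets whose inputs lie in $\mathscr X$. Repeated inputs are allowed.

The following proposition gives the baseline against which these quantities should be compared.

**Proposition 3** (Kernels linear in the response). *Kernel* (1)*, divided by 17, is admissible and has margin at least $(\varepsilon-\theta)/\sqrt{34}$ on θ-close data. An admissible kernel $k_0(\mathbf x,\tilde{\mathbf x})+\tau y\tilde y$, with $k_0$ a kernel and $\tau\geqslant0$, always has margin at most $\varepsilon/4$. On any domain, it has hard margin at most $(\varepsilon-\theta)/4$ on some θ-close data.*

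**Proof.** For the first claim, use the normal vector $(-\mathbf w,1)$, whose length is at most $\sqrt2$. For the others, admissibility forces $\tau\leqslant1/16$, so $\|\Phi(\mathbf x,y)-\Phi(\mathbf x,\tilde y)\|\leqslant|y-\tilde y|/4$. The centroids of the two classes are therefore within $\varepsilon/2$ of each other. The two examples $(\mathbf x,f(\mathbf x)\pm\theta)$ produce points of opposite classes within $(\varepsilon-\theta)/2$ of each other in feature space. □

## 3. Constructing multiscale kernels

The *cubes of level $j$* are the half-open dyadic cubes of side $2^{-j}$ that partition $[0,1)^n$. We write $r(Q)$ for the side of $Q$, and $Q_j(\mathbf x)$ for the cube of level $j$ containing $\mathbf x$. For $0<t\leqslant1$, let $J(t)$ be the integer $J$ with $2^{-J-1}<t\leqslant2^{-J}$.

Fix a depth $J$. A *weighting* assigns numbers $\lambda(Q)\geqslant0$, of total at most one, to the cubes of levels $0,\ldots,J$. It describes how a classifier spends its norm. A *profile* is a list of nonnegative Borel functions $a_0,\ldots,a_J$ with $\sum_j a_j(\mathbf x)^2\leqslant1$. It describes how a feature vector spends its norm. For $0\leqslant q\leqslant J$, put

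$$
A_q(\mathbf x)=\sum_{j=0}^q4^j\lambda(Q_j(\mathbf x)),\qquad
S_q(\mathbf x)=\sum_{j=0}^q2^ja_j(\mathbf x)\sqrt{\lambda(Q_j(\mathbf x))}. \tag{3}
$$

By Cauchy–Schwarz, $S_q\leqslant\sqrt{A_q}$. Equality holds at $q=J$ for the *matched profile* $a_j=2^j\sqrt{\lambda(Q_j)/A_J}$, taken to be zero where $A_J=0$.

The *cost* of a nonempty family $\mathscr C$ of cubes is $h=\sum_{Q\in\mathscr C}r(Q)^2$. The family defines a weighting $\lambda_{\mathscr C}$, equal to $r(Q)^2/h$ on $\mathscr C$ and zero elsewhere. If all its cubes have level at most $q$, then

$$
A_q(\mathbf x)\geqslant1/h\quad\text{at every point covered by }\mathscr C. \tag{4}
$$

Let $\sigma_j=(2L\sqrt n+4)2^{-j}$. Given a profile, define

$$
k\big((\mathbf x,y),(\tilde{\mathbf x},\tilde y)\big)=\sum_{j:\,Q_j(\mathbf x)=Q_j(\tilde{\mathbf x})}a_j(\mathbf x)a_j(\tilde{\mathbf x})\exp\left(-\frac{\|\phi(\mathbf x)-\phi(\tilde{\mathbf x})\|^2+(y-\tilde y)^2}{2\sigma_j^2}\right). \tag{5}
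$$

This formula makes sense for all real responses.

**Theorem 4** (Margin of the multiscale kernel). *Kernel* (5) *is admissible. For every weighting and every $f\in\mathscr F$, there is a vector $\mathbf W$ with $\|\mathbf W\|\leqslant1$ such that*

$$
\operatorname{sgn}(t)\,\langle\mathbf W,\Phi(\mathbf x,f(\mathbf x)+t)\rangle\geqslant c\,|t|\,S_q(\mathbf x) \tag{6}
$$

*for all $\mathbf x$, all $q\leqslant J$, and all $|t|\leqslant2^{2-q}$.*

**Proof.** Write $Z(\mathbf x,y)=(\phi(\mathbf x),y)$. Let $\kappa$ be a feature map of the Gaussian kernel $\exp(-\|\zeta-\tilde\zeta\|^2/2)$ on the Hilbert space containing these vectors. A feature map $\Phi$ for (5) has one block for each cube. For $Q$ of level $j$, the block is $a_j(\mathbf x)\mathbf 1_Q(\mathbf x)\kappa(Z(\mathbf x,y)/\sigma_j)$. Thus $\|\Phi\|^2=\sum_ja_j^2\leqslant1$.

Let $\mathbf w$ be the weight vector of $f$, and put $\mathbf h=(-\mathbf w,1)$. In each cube $Q$ of level $j$ choose a point $\mathbf x_Q$, and put $\zeta_Q=Z(\mathbf x_Q,f(\mathbf x_Q))/\sigma_j$. Give $\mathbf W$ the blocks

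$$
\mathbf W_Q=\sqrt{\lambda(Q)/2}\,\big(\kappa(\zeta_Q+\mathbf h)-\kappa(\zeta_Q-\mathbf h)\big).
$$

Gaussian feature vectors have unit length and positive inner products. Hence $\|\mathbf W_Q\|^2\leqslant\lambda(Q)$ and $\|\mathbf W\|\leqslant1$.

Let $Q=Q_j(\mathbf x)$ and $\mathbf d=Z(\mathbf x,f(\mathbf x)+t)/\sigma_j-\zeta_Q$. Then $\langle\mathbf h,\mathbf d\rangle=t/\sigma_j$, so the block of $Q$ contributes

$$
a_j(\mathbf x)\sqrt{2\lambda(Q)}\;e^{-(\|\mathbf d\|^2+\|\mathbf h\|^2)/2}\sinh(t/\sigma_j)
$$

to the inner product. No contribution has sign opposite to $t$. If $j\leqslant q$, then (2) gives

$$
\sigma_j\|\mathbf d\|\leqslant\|\phi(\mathbf x)-\phi(\mathbf x_Q)\|+|f(\mathbf x)-f(\mathbf x_Q)|+|t|\leqslant\sigma_j.
$$

The exponential factor is then at least $e^{-3/2}$. Using $|\sinh u|\geqslant|u|$ and summing over $j\leqslant q$ proves (6). □

## 4. Bounding the margin of an arbitrary kernel

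We now prove a converse to (6). From an arbitrary kernel and an arbitrary family of classifiers, we extract a profile and a weighting that bound their average performance.

Identify the range of $P$ with $\mathbb R^m$, and let $g$ be the Gaussian measure $N(0,\mathbf I/(2m))$ on it. By Markov's inequality, $g$ gives the unit ball mass at least $1/2$. Draw $\mathbf w$ from $g$ conditioned on that ball, and draw $b$ independently and uniformly from $[-1,1]$. The function $f_{\mathbf w,b}=\langle\mathbf w,P\phi\rangle+b$ belongs to $\mathscr F$.

Fix $0<\eta\leqslant1$ and $J=J(\eta)$. Let $T_J=\eta$, and for $q<J$ let $T_q$ be uniform on $[2^{-q-1},2^{-q}]$. The average jump of the feature map across the graph of $f$ at scale $q$ is

$$
\Delta_q(\mathbf x,f)=\mathbb E\big[\Phi(\mathbf x,f(\mathbf x)+T_q)-\Phi(\mathbf x,f(\mathbf x)-T_q)\big].
$$

**Theorem 5** (Domination by a multiscale kernel). *Let $k$ be admissible and let $\mathscr X_0$ be a finite set of inputs. Let $\mathbf W(\mathbf w,b)$ be a Borel family of vectors of norm at most one in the feature space of $k$. Then there are a weighting and a profile of depth $J$ such that*

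$$
\mathbb E\,\langle\mathbf W(\mathbf w,b),\Delta_q(\mathbf x,f_{\mathbf w,b})\rangle\leqslant C\,2^{-q}S_q(\mathbf x) \tag{7}
$$

*for all $\mathbf x\in\mathscr X_0$ and all $0\leqslant q\leqslant J$.*

**Proof.** Extend $\Phi$ by zero for $|y|>4$, and extend $\mathbf W$ by zero outside $\{\|\mathbf w\|\leqslant1,\ |b|\leqslant1\}$. On this set the law of $(\mathbf w,b)$ has a constant density, at most one, with respect to $dg\,db$. It therefore suffices to bound the absolute value of the integral against $dg\,db$.

*Step 1: transforming the intercept.* Complexify the feature space. Let $\widehat\Phi_{\mathbf x}$ and $\widehat{\mathbf W}_{\mathbf w}$ be the unitary Fourier transforms of $y\mapsto\Phi(\mathbf x,y)$ and $b\mapsto\mathbf W(\mathbf w,b)$. Plancherel's theorem gives

$$
\int\|\widehat\Phi_{\mathbf x}\|^2d\omega\leqslant8,\qquad\int\|\widehat{\mathbf W}_{\mathbf w}\|^2d\omega\leqslant2. \tag{8}
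$$

The transform of $b\mapsto\Delta_q(\mathbf x,f_{\mathbf w,b})$ is $2\mathrm i\,\mathbb E[\sin\omega T_q]\,e^{\mathrm i\omega\langle\mathbf w,P\phi(\mathbf x)\rangle}\widehat\Phi_{\mathbf x}(\omega)$. Put

$$
F_{\mathbf x}(\omega)=\int e^{-\mathrm i\omega\langle\mathbf w,P\phi(\mathbf x)\rangle}\,\widehat{\mathbf W}_{\mathbf w}(\omega)\,dg(\mathbf w).
$$

Apply Parseval's identity in $b$ and then integrate in $\mathbf w$. The exchange of integrals is justified by (8). The left side of (7) is at most

$$
2\int\big|\mathbb E\sin\omega T_q\big|\;\|\widehat\Phi_{\mathbf x}(\omega)\|\;\|F_{\mathbf x}(\omega)\|\,d\omega. \tag{9}
$$

*Step 2: splitting the frequencies.* For $j<J$, let $\Omega_j$ contain those $\omega$ for which $j$ is the least nonnegative integer with $|\omega|\leqslant2^j$. Let $\Omega_J$ contain all remaining frequencies. We claim that

$$
|\mathbb E\sin\omega T_q|\leqslant8\cdot2^{-|q-j|}\qquad(\omega\in\Omega_j).
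$$

For $j<q$ this follows from $|\omega T_q|\leqslant2^{j-q}$, and for $j=q$ it is trivial. For $j>q$, the variable $T_q$ is uniform on an interval of length $2^{-q-1}$. Integrating the sine gives the bound $2^{q+2}/|\omega|\leqslant2^{q+3-j}$.

For a cube $Q$ of level $j$, define

$$
\alpha_j(\mathbf x)^2=\int_{\Omega_j}\|\widehat\Phi_{\mathbf x}\|^2d\omega,\qquad
\beta(Q)^2=\int_{\Omega_j}\max_{\mathbf x\in Q\cap\mathscr X_0}\|F_{\mathbf x}\|^2d\omega,
$$

where an empty maximum is zero. By Cauchy–Schwarz, (9) is at most

$$
16\sum_{j=0}^J2^{-|q-j|}\alpha_j(\mathbf x)\,\beta(Q_j(\mathbf x)). \tag{10}
$$

By (8), $\sum_j\alpha_j(\mathbf x)^2\leqslant8$.

*Step 3: bounding the total of the $\beta(Q)^2$.* Fix $j$ and $\omega\in\Omega_j$. In each cube $Q$ of level $j$ that meets $\mathscr X_0$, choose $\mathbf x_Q\in Q\cap\mathscr X_0$ maximizing $\|F_{\mathbf x}(\omega)\|$. In $L^2(g)$, the functions $e_Q(\mathbf w)=e^{\mathrm i\omega\langle\mathbf w,P\phi(\mathbf x_Q)\rangle}$ have Gram matrix

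$$
G_{Q\tilde Q}=\exp\Big(-\frac{\omega^2}{4m}\|P\phi(\mathbf x_Q)-P\phi(\mathbf x_{\tilde Q})\|^2\Big).
$$

If $\tilde Q=Q+2^{-j}\xi$ with $\xi\in\mathbb Z^n$, then $\|\mathbf x_Q-\mathbf x_{\tilde Q}\|\geqslant2^{-j}(\|\xi\|_\infty-1)_+$. For $j\geqslant1$ we have $|\omega|>2^{j-1}$, so (2) bounds every row sum of $G$ by

$$
C_0=\sum_{\xi\in\mathbb Z^n}\exp\Big(-\frac{(\|\xi\|_\infty-1)_+^2}{16mL^2}\Big)<\infty.
$$

For $j=0$ there is only one cube, and the same bound holds. Since $G$ is symmetric with nonnegative entries, its operator norm is at most $C_0$. Equivalently, $\sum_Q|\langle\psi,e_Q\rangle|^2\leqslant C_0\|\psi\|^2$ for all $\psi\in L^2(g)$. Applying this to each coordinate of $\mathbf w\mapsto\widehat{\mathbf W}_{\mathbf w}(\omega)$ yields

$$
\sum_Q\|F_{\mathbf x_Q}(\omega)\|^2\leqslant C_0\int\|\widehat{\mathbf W}_{\mathbf w}(\omega)\|^2dg(\mathbf w).
$$

Integrate over $\Omega_j$, sum over $j$, and use (8). The result is $\sum_Q\beta(Q)^2\leqslant2C_0$, where the sum now runs over all levels.

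*Step 4: defining the profile and weighting.* For $\mathbf x\in\mathscr X_0$ and for each cube $Q$, set

$$
a_q(\mathbf x)^2=\frac1{16}\sum_{j=q}^J2^{q-j}\alpha_j(\mathbf x)^2,\qquad
\lambda(Q)=\frac1{4C_0}\sum_{\tilde Q\subseteq Q}\frac{r(\tilde Q)}{r(Q)}\,\beta(\tilde Q)^2.
$$

Let the $a_q$ vanish off $\mathscr X_0$. Summing geometric series shows that these are a profile and a weighting. For every $j$,

$$
\alpha_j(\mathbf x)\beta(Q_j(\mathbf x))\leqslant8\sqrt{C_0}\,a_j(\mathbf x)\sqrt{\lambda(Q_j(\mathbf x))},
$$

and Cauchy–Schwarz gives

$$
\sum_{j=q}^J2^{q-j}\alpha_j(\mathbf x)\beta(Q_j(\mathbf x))\leqslant8\sqrt{C_0}\,a_q(\mathbf x)\sqrt{\lambda(Q_q(\mathbf x))}.
$$

Use the first inequality on the terms $j<q$ of (10), and the second on the rest. This proves (7) with $C=128\sqrt{C_0}$. □

We apply the theorem to *nearest-point directions*. Suppose finitely many vectors are Borel functions of $(\mathbf w,b)$, and their reduced or ordinary hull always has distance at least $2\gamma>0$ from the origin. Let $\mathbf W(\mathbf w,b)$ be the unit vector toward the nearest point of the hull. Then $\langle\mathbf W,\cdot\rangle\geqslant2\gamma$ on the hull. The family is Borel, because the nearest point depends continuously on the generating vectors.

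## 5. Characterizing the margin of RH-SVR

Fix inputs $\mathbf x_1,\ldots,\mathbf x_\ell$ and let $J=J(\varepsilon)$. Define

$$
\Psi_M=\max_\lambda\ \min_{|E|=M}\ \frac1M\sum_{i\in E}\sqrt{A_J(\mathbf x_i)}, \tag{11}
$$

where $\lambda$ ranges over weightings of depth $J$ and $E$ over subsets of $\{1,\ldots,\ell\}$. This is a finite concave maximization involving only the inputs. By Proposition 3 and the next theorem, it measures the factor by which the margin of (1) can be improved.

**Theorem 6** (Best margin for reduced convex hulls). *Let $\hat k$ be regular, $0<\varepsilon\leqslant1$ and $0\leqslant\theta\leqslant\varepsilon/2$. For every list of inputs and every integer $1\leqslant M\leqslant\ell$,*

$$
\gamma_M(\varepsilon,\theta)\asymp\varepsilon\,\Psi_M.
$$

*The upper bound is already forced by noise-free responses.*

**Proof.** Take an optimal weighting, its matched profile, and kernel (5). Suppose the data lie within θ of $f$. Each $\mathbf z_i^+$ lies above the graph of $f$, and each $\mathbf z_i^-$ below it, at a vertical distance between $\varepsilon/2$ and $3\varepsilon/2\leqslant2^{2-J}$. Theorem 4 gives

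$$
\pm\langle\mathbf W,\Phi(\mathbf z_i^\pm)\rangle\geqslant c\,\varepsilon\sqrt{A_J(\mathbf x_i)}.
$$

Hence $\langle\mathbf W,\cdot\rangle$ is at least $c\varepsilon\Psi_M$ on $\mathscr U$ and at most $-c\varepsilon\Psi_M$ on $\mathscr V$.

Conversely, suppose an admissible kernel has margin at least $\gamma>0$ for all the responses $y_i=f_{\mathbf w,b}(\mathbf x_i)$. Take $\eta=\varepsilon$ in Section 4, so that

$$
\Delta_J(\mathbf x_i,f_{\mathbf w,b})=\Phi(\mathbf z_i^+)-\Phi(\mathbf z_i^-).
$$

The reduced hull of these vectors lies in $\mathscr U-\mathscr V$, so its distance from the origin is at least $2\gamma$. Apply Theorem 5 to its nearest-point direction. For the resulting weighting and every set $E$ of $M$ indices,

$$
2\gamma\leqslant\frac1M\sum_{i\in E}\mathbb E\langle\mathbf W,\Delta_J(\mathbf x_i,f_{\mathbf w,b})\rangle\leqslant\frac{C\,2^{-J}}M\sum_{i\in E}\sqrt{A_J(\mathbf x_i)}.
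$$

Since $2^{-J}<2\varepsilon$, this gives $\gamma\leqslant C\varepsilon\Psi_M$. □

The quantity $\Psi_M$ has a geometric reading. Let $H^{(M)}$ be the least cost of a family of cubes of level at most $J$ that leaves fewer than $M$ inputs uncovered, counting repetitions. Thus $H^{(1)}$ is the dyadic two-dimensional Hausdorff content of the inputs at resolution ε, and $H^{(M)}$ is a trimmed version of it.

**Proposition 7** (Reducing the hulls trims the content). *We have $\Psi_1=1/\sqrt{H^{(1)}}$, and in general*

$$
\frac1{2\sqrt{H^{(\lceil M/2\rceil)}}}\leqslant\Psi_M\leqslant\frac1{\sqrt{H^{(M)}}}.
$$

**Proof.** A family attaining $H^{(\lceil M/2\rceil)}$ covers more than half of any $M$ inputs, and covers every input when $M=1$. Inequality (4) gives both lower bounds.

For the upper bound, take the numbers $\mu_i$ of Lemma A.1. For every weighting,

$$
\sum_i\mu_iA_J(\mathbf x_i)=\sum_Q\frac{\lambda(Q)\mu(Q)}{r(Q)^2}\leqslant\frac1{H^{(M)}}.
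$$

Since $\mu_i\leqslant1/M$, the mean of the $M$ smallest values of $\sqrt{A_J(\mathbf x_i)}$ is at most $\sum_i\mu_i\sqrt{A_J(\mathbf x_i)}$. Jensen's inequality completes the proof. □

For example, take $n=2$ and $J\geqslant1$. Place one input in each of the $4^J$ squares of level $J$, and add $N$ further inputs to each square of the bottom row.

If $M\leqslant4^J/2$, a qualifying family covers at least half the area, so the best margin has order ε. If $2\cdot4^J<M\leqslant N$, covering the bottom row is necessary and sufficient for both contents in Proposition 7. The least cost of doing so is $2^{-J}$, and the best margin has order $\sqrt\varepsilon$. The reduction parameter can therefore change the exponent, whereas kernel (1) has margin of order ε for every $M$.

## 6. Characterizing the margin of H-SVR

We now allow any θ < ε. The vertical distance from a shifted point to the regression surface ranges from $\eta=\varepsilon-\theta$ to $\rho=\varepsilon+\theta$, and one classifier must handle all these distances. Put $J=J(\eta)$, and let

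$$
I=\{J\}\cup\{q:\ 0\leqslant q<J,\ 2^{-q}\leqslant\rho\}
$$

be the interval of relevant scales. Define

$$
\Gamma_I(\mathscr X)=\min_\lambda\ \max_{\mathbf x\in\mathscr X}\ \sum_{q\in I}\frac{4^q}{A_q(\mathbf x)}, \tag{12}
$$

where $\lambda$ ranges over weightings of depth $J$ and $1/0=\infty$. Putting all weight on the unit cube shows that the value is finite. It depends only on which cubes of level $J$ meet $\mathscr X$. Let $\mathscr X_0$ contain one point of $\mathscr X$ from each such cube.

**Theorem 8** (Best hard margin at every noise level). *Let $\hat k$ be regular. For every nonempty $\mathscr X\subseteq[0,1)^n$ and all $0\leqslant\theta<\varepsilon\leqslant1$,*

$$
\gamma_{\mathscr X}(\varepsilon,\theta)\asymp\Gamma_I(\mathscr X)^{-1/2}.
$$

**Proof.** Write $\Gamma=\Gamma_I(\mathscr X)$ and take an optimal weighting. On the cubes of level $J$ that meet $\mathscr X$, put

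$$
a_j(\mathbf x)=\Gamma^{-1/2}\,2^j\sqrt{\lambda(Q_j(\mathbf x))}\ \max_{q\in I,\ q\geqslant j}\frac{2^q}{A_q(\mathbf x)},
$$

and put $a_j=0$ elsewhere. Bounding the squared maximum by a sum gives $\sum_ja_j^2\leqslant\Gamma^{-1}\sum_{q\in I}4^q/A_q\leqslant1$, so this is a profile. It satisfies $S_q\geqslant2^q\Gamma^{-1/2}$ on $\mathscr X$ for every $q\in I$. By Theorem 4, each $f\in\mathscr F$ has a vector $\mathbf W$ of norm at most one with

$$
\operatorname{sgn}(t)\,\langle\mathbf W,\Phi(\mathbf x,f(\mathbf x)+t)\rangle\geqslant c\,\Gamma^{-1/2} \tag{13}
$$

whenever $\mathbf x\in\mathscr X$ and $2^{-q-1}\leqslant|t|\leqslant2^{2-q}$ for some $q\in I$.

These ranges cover $\eta\leqslant|t|\leqslant\rho$. Indeed, take $q=J$ if $|t|\leqslant2^{-J}$, and otherwise take the least $q\geqslant0$ with $2^{-q}\leqslant|t|$. This proves the lower bound on $\gamma_{\mathscr X}$.

Conversely, suppose an admissible kernel guarantees margin $\gamma>0$. For $f\in\mathscr F$, consider the two classes

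$$
\{(\mathbf x,f(\mathbf x)\pm t):\ \mathbf x\in\mathscr X_0,\ \eta\leqslant t\leqslant\rho\}.
$$

The point $(\mathbf x,f(\mathbf x)\pm t)$ is a shift of the example $(\mathbf x,f(\mathbf x)\pm(t-\varepsilon))$, and $|t-\varepsilon|\leqslant\theta$. Every finite part of the two classes thus comes from θ-close data, so their convex hulls in feature space are at least $2\gamma$ apart.

For $q\in I$, the variable $T_q$ takes values in $[\eta,\rho]$. The finitely many vectors $\Delta_q(\mathbf x,f)$, with $q\in I$ and $\mathbf x\in\mathscr X_0$, therefore lie in the closure of the difference of these hulls. Their convex hull has distance at least $2\gamma$ from the origin. Applying Theorem 5 to its nearest-point direction gives a profile and a weighting with

$$
S_q(\mathbf x)\geqslant c\,\gamma\,2^q\qquad(q\in I,\ \mathbf x\in\mathscr X_0).
$$

By Lemma A.2, $\sum_{q\in I}4^q/A_q(\mathbf x)\leqslant C/\gamma^2$ on $\mathscr X_0$. Hence $\Gamma\leqslant C/\gamma^2$. □

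Let $H_q$ be the least cost of a cover of $\mathscr X$ by cubes of level at most $q$. Replacing the cubes of level $q$ by their parents shows that $H_q\leqslant H_{q-1}\leqslant4H_q$. These contents nearly determine (12).

**Proposition 9** (Estimates by Hausdorff content).

$$
\frac{\sqrt3}2\,\max_{p\in I}\,(J-p+1)\,2^p\sqrt{H_p}\ \leqslant\ \sqrt{\Gamma_I(\mathscr X)}\ \leqslant\ \sum_{q\in I}2^q\sqrt{H_q}. \tag{14}
$$

*In particular, if $\theta\leqslant\varepsilon/2$, then $\gamma_{\mathscr X}(\varepsilon,\theta)\asymp\varepsilon/\sqrt{H_{J(\varepsilon)}}$.*

**Proof.** Let $\Sigma$ be the right side of (14), and let $\mathscr C_q$ be a cover attaining $H_q$. Mix the weightings $\lambda_{\mathscr C_q}$ with coefficients $2^q\sqrt{H_q}/\Sigma$. By (4), $4^q/A_q\leqslant\Sigma\,2^q\sqrt{H_q}$ on $\mathscr X$. Summing over $I$ proves the upper bound.

For the lower bound, fix $p\in I$. Apply Lemma A.1 to $\mathscr X_0$, with depth $p$ and $M=1$. The resulting probability measure satisfies $\mu(Q)\leqslant4^{-\min(j,p)}/H_p$ for every cube $Q$ of level $j$. Given a weighting, let $\Lambda_j$ be its total weight at level $j$. Then

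$$
\int\sum_{q=p}^J4^{-q}A_q\,d\mu\leqslant\sum_{j=0}^J\Lambda_j\,\frac{4^{j-\min(j,p)}}{H_p}\sum_{q\geqslant\max(j,p)}4^{-q}\leqslant\frac43\cdot\frac{4^{-p}}{H_p}.
$$

At some point of $\mathscr X_0$ the integrand obeys the same bound. At that point, Cauchy–Schwarz gives $\sum_{q=p}^J4^q/A_q\geqslant\frac34(J-p+1)^24^pH_p$.

If $\theta\leqslant\varepsilon/2$, then $\rho\leqslant3\eta$. Hence $I\subseteq\{J-1,J\}$ and $J(\varepsilon)\in\{J-1,J\}$. Both sides of (14) then have order $\sqrt{H_{J(\varepsilon)}}/\varepsilon$, and Theorem 8 applies. □

Summing the harmonic series shows that the two sides of (14) always agree within a factor $\frac2{\sqrt3}(1+\ln|I|)$. We can now say exactly when kernel (1) is of optimal order.

**Corollary 10** (When the kernel of Bi and Bennett is optimal). *Let $\hat k$ be regular, and let $\mathscr X\subseteq[0,1)^n$ be compact and nonempty.*

(i) *If $\mathscr X$ has positive two-dimensional Hausdorff measure, then $\gamma_{\mathscr X}(\varepsilon,\theta)\leqslant C_{\mathscr X}(\varepsilon-\theta)$ for all $0\leqslant\theta<\varepsilon\leqslant1$, where $C_{\mathscr X}$ also depends on $\mathscr X$.*

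(ii) *Otherwise there is a single admissible kernel whose guaranteed hard margin, divided by $\varepsilon-\theta$, tends to infinity as $\varepsilon\to0$, uniformly in $\theta\in[0,\varepsilon)$.*

**Proof.** We first check that the measure vanishes exactly when $H_q\to0$. Covers of vanishing cost clearly force measure zero. Conversely, a compact null set has finite covers by open balls whose squared radii have arbitrarily small sum. A small ball of radius $r$ meets at most $2^n$ dyadic cubes with side in $[2r,4r)$, so $H_q\to0$.

In case (i), $H_J$ is therefore bounded below. Theorem 8 and the term $p=J$ in (14) give the claim.

In case (ii), choose for each integer $s\geqslant1$ a cover of cost at most $8^{-s}$, and let $J_s$ be its depth. Let $k_s$ be kernel (5) with the profile matched to this cover, and put $k=\sum_s2^{-s}k_s$. Its feature map is the direct sum of the maps $2^{-s/2}\Phi_s$, so $k$ is admissible. Once $\varepsilon\leqslant2^{-J_s}$, Theorem 4 and (4), applied in the $s$th summand, give margin at least

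$$
2^{-s/2}\,c\,(\varepsilon-\theta)\,8^{s/2}=c\,2^s(\varepsilon-\theta).\qquad\square
$$

**Corollary 11** (Domains of dimension $d$). *Let $\hat k$ be regular and $d>0$. Suppose that for every $j$, the set $\mathscr X$ meets at most $K2^{dj}$ cubes of level $j$, and that it carries a probability measure with $\mu(Q)\leqslant Kr(Q)^d$ for all cubes. Then for all $0\leqslant\theta<\varepsilon\leqslant1$,*

$$
\gamma_{\mathscr X}(\varepsilon,\theta)\asymp(\varepsilon-\theta)^{\min(d,2)/2},
$$

*with constants that also depend on $d$ and $K$.*

**Proof.** The unit cube and the cubes of level $q$ give $H_q\leqslant\min(1,K2^{(d-2)q})$. Every cover has $\sum r(Q)^d\geqslant1/K$, and $r^2\geqslant r^d\,2^{-q(2-d)_+}$ for $2^{-q}\leqslant r\leqslant1$. Hence $4^qH_q\asymp2^{q\min(d,2)}$. The sum in (14) is then comparable to its last term. □

The best margin thus has order $\sqrt{\varepsilon-\theta}$ on a segment and order $\varepsilon-\theta$ on any cube of dimension at least two. For a one-point domain, $H_q=4^{-q}$ and the margin has order $1/|I|$. This agrees with the known logarithmic margin of thresholds [7].

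## 7. Recovering regression estimates

A classifier that is nonlinear in $y$ cannot be solved for $y$ by rescaling, as is done in [5]. Its margin can still be turned into a guarantee about the ε-tube.

**Proposition 12** (Predictions outside the tube). *Let $\hat k$ be regular, $0\leqslant\theta<\varepsilon\leqslant1$ and $J=J(\varepsilon-\theta)$. For each domain $\mathscr X$ there is a kernel perceptron with the following property. On every θ-close sequence with inputs in $\mathscr X$, its prediction differs from the response by more than ε in at most*

$$
C\Big(\sum_{q=0}^J2^q\sqrt{H_q}\Big)^2
$$

*rounds.*

**Proof.** Use the kernel from the proof of Theorem 8 with $I=\{0,\ldots,J\}$. Inequality (13) then holds for $\varepsilon-\theta\leqslant|t|\leqslant4$.

Maintain a vector $\mathbf V$, initially zero. Given $\mathbf x$, the function $G(y)=\langle\mathbf V,\Phi(\mathbf x,y)\rangle$ is continuous on $[-2,2]$. Predict a zero $\hat y$ of $G$ if one exists. Otherwise predict $-2$ if $G$ is positive, and $2$ if $G$ is negative.

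Suppose $\hat y>y+\varepsilon$. Then $\varepsilon-\theta<\hat y-f(\mathbf x)\leqslant4$. Since $f\geqslant-2$, we have $\hat y\neq-2$, and so $G(\hat y)\leqslant0$. In this case add $\Phi(\mathbf x,\hat y)$ to $\mathbf V$. If $\hat y<y-\varepsilon$, subtract it; the reasoning is symmetric.

Each update increases $\langle\mathbf W,\mathbf V\rangle$ by at least $c\,\Gamma^{-1/2}$ and increases $\|\mathbf V\|^2$ by at most one. As in Novikoff's argument [14], there are at most $\Gamma/c^2$ updates. The upper bound in (14) finishes the proof. □

On a segment this bound is $O(1/(\varepsilon-\theta))$. The same argument with kernel (1) gives $O(1/(\varepsilon-\theta)^2)$.

## 8. Discussion

Once regression is viewed as classification, the kernel on the augmented space becomes a free choice. For regular regression kernels we have measured the value of that freedom on every input set. With noise at most ε/2, the possible gain in hard margin over (1) is the inverse square root of the two-dimensional content of the inputs. Reduced hulls let the kernel neglect about $M$ inputs, and noise close to ε forces it to divide its norm among many scales. On a compact domain of positive two-dimensional measure, no change of kernel improves the worst-case order of the inverse squared hard margin.

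These are theorems about the margin, and they limit guarantees that are expressed through it. They are not lower bounds on test error, which in fixed dimension can be much smaller than a margin bound suggests.

Several questions remain. Our constants depend on $n$, $m$ and $L$; is there a dimension-free formula? What replaces two-dimensional content when the regression kernel is too rough to satisfy (2)? Can (11) and (12) be combined to cover reduced hulls when θ is close to ε?

## Appendix

The first lemma is a discrete form of Frostman's lemma [12], with the reduced-hull constraint added.

**Lemma A.1** (Spreading mass over the inputs). *Let $H^{(M)}$ be defined as in Section 5, at any depth $J$. There are numbers $0\leqslant\mu_i\leqslant1/M$ with $\sum_i\mu_i=1$ such that $\mu(Q):=\sum_{\mathbf x_i\in Q}\mu_i\leqslant r(Q)^2/H^{(M)}$ for every cube of level at most $J$.*

**Proof.** Build a network in which a source feeds the unit cube, each cube of level below $J$ feeds its children, and each cube of level $J$ feeds the inputs it contains. The inputs are the sinks. The arc entering $Q$ has capacity $r(Q)^2/H^{(M)}$, and the arc entering an input has capacity $1/M$.

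A cut contains the arcs entering some family $\mathscr C$ of cubes, together with the arcs entering every input that $\mathscr C$ misses. Either at least $M$ inputs are missed, or $\mathscr C$ costs at least $H^{(M)}$. Every cut thus has capacity at least one. By the max-flow min-cut theorem there is a flow of value one. Let $\mu_i$ be the flow into the $i$th input. □

The second lemma is an inequality of Hardy type.

**Lemma A.2** (Summing over scales). *Fix a weighting, a profile, a point $\mathbf x$ and a nonempty set $I\subseteq\{0,\ldots,J\}$. If $\delta>0$ and $S_q(\mathbf x)\geqslant\delta\,2^q$ for all $q\in I$, then $\sum_{q\in I}4^q/A_q(\mathbf x)\leqslant22/\delta^2$.*

**Proof.** We omit the argument $\mathbf x$. Both $S_q$ and $A_q$ are nondecreasing in $q$. Put $q_0=-1$, $S_{-1}=0$ and $q_1=\min I$. As long as possible, let $q_{s+1}$ be the least $q\in I$ with $S_q>2S_{q_s}$. With $U_s=\sum_{q_{s-1}<j\leqslant q_s}a_j^2$, Cauchy–Schwarz gives

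$$
\tfrac12S_{q_s}\leqslant S_{q_s}-S_{q_{s-1}}\leqslant\sqrt{A_{q_s}U_s}.
$$

Let the $s$th block consist of those $q\in I$ with $q_s\leqslant q<q_{s+1}$, the last block running to the end of $I$. In this block, $2^q\leqslant2S_{q_s}/\delta$ and $A_q\geqslant A_{q_s}$. Summing a geometric series bounds its contribution by

$$
\frac43\cdot\frac{4S_{q_s}^2}{\delta^2A_{q_s}}\leqslant\frac{64\,U_s}{3\delta^2}.
$$

Since $\sum_sU_s\leqslant1$, the lemma follows. □
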